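# Exact penalties for monotone variational inequalities and the dihedral angles of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalty of de André and Silva turns a variational inequality into an equation in the primal variables. For a solvable monotone complementarity problem, a large penalty parameter removes every spurious zero from the whole space. We ask which other feasible sets have this property, keeping their assumption that the active constraint gradients are linearly independent at every point. For a polyhedron given by irredundant affine inequalities, the property holds for all solvable continuous monotone problems if, and only if, no unbounded face of codimension two has an obtuse dihedral angle. Otherwise it already fails for an affine map with a compact solution set. We also prove that large parameters suffice for monotone problems on bounded sets defined by smooth convex inequalities, and for solvable smooth convex programs with affine constraints. In dimension at least three, the positive semidefinite matrices that never cause a failure under affine constraints are exactly the psd-plus ones.

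**Keywords** Variational inequality · Exact penalty · Monotone operator · Dihedral angle · Multiplier estimate

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, let $g:\mathbb R^n\to\mathbb R^m$ have convex $C^2$ components, and put $\mathcal F=\{x\mid g(x)\le0\}$. We study the problem of finding $x\in\mathcal F$ such that

$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in\mathcal F.\tag{VIP}$$

Exact penalties replace such a problem by a single unconstrained one. In 1970, Fletcher obtained a differentiable exact penalty for equality constrained optimization by inserting a multiplier estimate into the augmented Lagrangian [13]. In 1979, Glad and Polak gave an estimate suited to inequalities [14], on which Di Pillo and Grippo based a penalty that is exact relative to a prescribed compact set [10].

Later work dealt with the points outside that set by changing the penalty. Di Pillo and Grippo added barrier terms for compact feasible sets [11]. Contaldi, Di Pillo and Lucidi treated unbounded feasible sets by minimizing over an open perturbation of the feasible set [6]. Dolgopolik gave necessary and sufficient conditions for exactness at the level of global minimizers [12].

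De André and Silva [9] carried the construction to (VIP). Write $A(x)=Jg(x)$ and $G(x)=\operatorname{diag}(g(x))$, and let a prime denote transposition. For $\zeta,c>0$, their penalty is defined by

$$N(x)=A(x)A(x)'+\zeta^2G(x)^2,\qquad \lambda(x)=-N(x)^{-1}A(x)F(x),\tag{1}$$

$$W_c(x)=F(x)+A(x)'\max\{0,\lambda(x)+cg(x)\}.\tag{2}$$

Every solution of (VIP) is a zero of $W_c$. We call any other zero *spurious*, and say that $W_c$ is *exact* if it has no spurious zero in $\mathbb R^n$. The penalty is *eventually exact* if $W_c$ is exact for all large $c$.

The general exactness theorem in [9] assumes that the zeros stay bounded as $c$ grows. For $\mathcal F=\mathbb R^n_+$, however, [9, Theorem 4.1] proves eventual exactness whenever $F$ is monotone and a solution exists, and a similar statement is announced there for boxes. Andreani, Fukuda and Silva later extended the penalty to programs with equality constraints under weaker regularity [1], and Kanzow and Steck studied an exact penalty method for quasi-variational inequalities [16]. We know of no work that determines on which feasible sets monotonicity can replace the boundedness assumption.

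In this paper we answer that question for polyhedra described by irredundant affine inequalities, under the regularity assumption of [9]. Monotonicity and solvability suffice precisely when no *unbounded* ridge has an *obtuse* dihedral angle (Theorem 4.8). The criterion does not depend on $\zeta$ or on the scaling of the constraints. The orthant, whose angles are all right, is a borderline case: for $n\ge3$, the monotone part of [9, Theorem 4.1] becomes false if one of these angles is opened by any amount. The obstruction does not occur for gradients of convex functions (Theorem 3.3).

Section 2 describes the zeros of $W_c$ through a vector field determined by the constraints. Section 3 proves the exactness results that need no condition on angles. Section 4 contains the characterization and two companion results, and Sect. 5 gives examples.

## 2 Describing the zeros of the penalty

The following hypotheses, which are those of [9, Sect. 3], are in force throughout.

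**Assumption 2.1** *The number $\zeta>0$ is fixed, $F$ is continuous, each $g_i$ is convex and $C^2$, and $\mathcal F\neq\emptyset$. At every $x\in\mathbb R^n$, the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent (LICQ).*

Then $N(x)$ is positive definite for all $x$. A point $\bar x$ solves (VIP) if, and only if, it belongs to a KKT pair $(\bar x,\bar\lambda)$, that is,
$$F(\bar x)+A(\bar x)'\bar\lambda=0,\qquad 0\le\bar\lambda\perp -g(\bar x)\ge0.$$
LICQ at a feasible point also provides $\hat x$ and $\delta>0$, fixed from now on, with $g_i(\hat x)\le-2\delta$ for all $i$.

Monotone always means monotone on $\mathbb R^n$. We write $y^\pm=\max\{\pm y,0\}$ for positive and negative parts, and omit the argument $x$ when it is clear.

**Proposition 2.2** [9, Proposition 3.2 and Theorem 3.5] *Solutions of (VIP) are zeros of $W_c$ for all $c>0$. If $W_{c_k}(x^k)=0$, $c_k\to\infty$, and $\{x^k\}$ is bounded, then $x^k$ solves (VIP) for all large $k$.*

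Thus, if the penalty is not eventually exact, there are $c_k\to\infty$ and spurious zeros $x^k$ of $W_{c_k}$ with $\|x^k\|\to\infty$. We call this an *escaping sequence*, and usually drop the index $k$ when taking limits along it.

Let $a(x)$ minimize $\langle N(x)a,a\rangle$ subject to $a\ge g(x)$, and put
$$p(x)=N(x)a(x),\qquad v(x)=A(x)'a(x).$$
These functions are continuous, because $N$ is continuous and positive definite. The vector $a(x)$ is the unique solution of

$$0\le Na\perp a-g\ge0.\tag{3}$$

**Proposition 2.3** *We have $W_c(x)=0$ if, and only if, there are $a,\nu\in\mathbb R^m$ such that*

$$F(x)=-cA'\nu,\tag{4}$$

$$Na=\zeta^2G^2\nu,\qquad 0\le\nu\perp a-g\ge0.\tag{5}$$

*In this case $\nu=\max\{0,g+\lambda/c\}$, and $x$ is spurious exactly when it is infeasible. Every solution of (5) has $a=a(x)$.*

*Proof* If $W_c(x)=0$, put $\nu=\max\{0,g+\lambda/c\}$ and $a=\nu-\lambda/c$. Then (4) and the complementarity in (5) hold. By (1), $N\lambda=cAA'\nu$, so $Na=N\nu-AA'\nu=\zeta^2G^2\nu$.

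Conversely, (4) and (5) give $N\lambda=cAA'\nu=cN(\nu-a)$. Hence $g+\lambda/c=\nu-(a-g)$, whose positive part is $\nu$, and $W_c(x)=0$.

Finally, (5) implies (3). If $x$ is feasible, then $a(x)=0$ and $(x,c\nu)$ is a KKT pair. □

System (5) involves neither $F$ nor $c$. On the set $\Omega=\{x\mid g_i(x)\ne0\text{ for all }i\}$ it has exactly one solution, with $\nu(x)=\zeta^{-2}G(x)^{-2}p(x)$. Defining $S(x)=A(x)'\nu(x)$, we obtain

$$W_c(x)=0\iff F(x)+cS(x)=0\qquad(x\in\Omega).\tag{6}$$

The field $S$ vanishes at the feasible points of $\Omega$. For the orthant, (6) is the coordinatewise computation in the proof of [9, Theorem 4.1].

Row $i$ of the equation in (5) reads

$$\langle\nabla g_i,v\rangle=\zeta^2g_i^2(\nu_i-a_i).\tag{7}$$

**Lemma 2.4** *Let $(a,\nu)$ solve (5) at an infeasible point, and put $s=\max_ig_i$ and $T=\langle\nu,g^+\rangle$. Then:*

1. *$\langle Na,a\rangle\le\zeta^2s^2T$ and $T\ge s^2$.*
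2. *$\|v\|^2=\sum_i\omega_i$, where $\omega_i=a_i\langle\nabla g_i,v\rangle=\zeta^2g_i^2(\nu_ig_i-a_i^2)$. If $\omega_i>0$, then $0<g_i=a_i<\nu_i$.*
3. *If $g_i<0$, then $\nu_i|g_i|\le\|\nabla g_i\|\,\|v\|/(\zeta^2|g_i|)$.*

*Proof* Complementarity gives $\nu_ia_i=\nu_ig_i$. Therefore
$$\zeta^2s^4\le\zeta^2\|Ga\|^2\le\langle Na,a\rangle=\zeta^2\sum_i\nu_ig_i^3\le\zeta^2s^2T.$$
For item 2, multiply (7) by $a_i$, and note that $\omega_i>0$ forces $\nu_ig_i>0$ and hence $a_i=g_i$. Item 3 is trivial if $\nu_i=0$. Otherwise $a_i=g_i<0$, and it follows from (7). □

## 3 Exactness results

We begin with bounded feasible sets, where the constraints may be nonlinear.

**Theorem 3.1** *Suppose that $\mathcal F$ is bounded and that, for some $\kappa\ge0$,*
$$\langle F(x),x-\hat x\rangle\ge-\kappa(1+\|x-\hat x\|^2)\quad\text{for all }x.$$
*Then the penalty is eventually exact. The growth condition holds if $F$ is monotone or globally Lipschitz.*

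*Proof* The last assertion is immediate. Suppose that there is an escaping sequence, and put
$$r=\|x-\hat x\|,\qquad h_i=\langle\nabla g_i(x),x-\hat x\rangle,\qquad H=\sum_i\nu_ih_i^+.$$
Let $\beta_R$ bound all the $|g_i|$ on the closed ball of radius $R$ about $\hat x$. The gradient inequality between $x$ and the points of that ball gives

$$h_i\ge g_i+2\delta,\qquad h_i\ge g_i-\beta_R+R\|\nabla g_i\|.\tag{8}$$

Choose $\rho$ so that $\mathcal F$ lies in the open ball of radius $\rho$ about $\hat x$. Convexity gives $s\ge2\delta(r/\rho-1)$ for $r\ge\rho$. Since $H\ge T\ge s^2$, we have $H\to\infty$ and $r^2=O(H)$. By (4),
$$\sum_i\nu_ih_i\le\kappa(1+r^2)/c=o(H).$$

If $h_i<0$, then (8) gives $g_i<-2\delta$, $|h_i|\le|g_i|$, and $\|\nabla g_i\|\le\beta_1+|g_i|$. By Lemma 2.4(3), $\nu_i|h_i|\le\zeta^{-2}(1+\beta_1/(2\delta))\|v\|$. Hence $H\le O(\|v\|)+o(H)$, and it suffices to prove that $\|v\|=o(H)$.

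Fix $R>0$ and consider an index with $\omega_i>0$, so that $0<g_i=a_i<\nu_i$. If $g_i\ge\beta_R$, then (8) gives $\omega_i\le\nu_ih_i\|v\|/R$. If $g_i<\beta_R$, then $\omega_i\le\zeta^2\beta_R^2\nu_ih_i$. Summing,
$$\|v\|^2\le H\|v\|/R+\zeta^2\beta_R^2H,\qquad\text{so}\qquad\|v\|\le H/R+\zeta\beta_R\sqrt H.$$
As $R$ is arbitrary, $\|v\|=o(H)$. □

For the rest of the paper the constraints are affine: $g(x)=Ax-b$, where $A$ has rows $u_i'$.

**Lemma 3.2** *There are $\sigma,C>0$ such that $N(x)\succeq\sigma^2\mathrm{Id}$ for all $x$, and such that every solution of (5) at an infeasible point satisfies*

$$\|v\|\le Cs,\qquad T\ge\sigma^2/\zeta^2,\qquad T\ge\sigma s/\zeta,\tag{9}$$

$$\langle A'\nu,x-\hat x\rangle\ge s^2-Cs+\delta\|\nu\|_1.\tag{10}$$

*Proof* If there is no such $\sigma$, there are points $x^k$ and unit vectors $y^k\to y$ with $A'y^k\to0$ and $G(x^k)y^k\to0$. Then $A'y=0$, and $g_i(x^k)\to0$ for all $i$ in the support of $y$. The range of an affine map is closed, so these constraints are simultaneously active at some point. This contradicts LICQ.

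Lemma 2.4(2) gives $\|v\|\le\sum_ig_i^+\|u_i\|\le Cs$. Since $\|a\|\ge s$, Lemma 2.4(1) gives $T\ge\sigma^2/\zeta^2$. Multiplying by $T\ge s^2$ proves the last inequality in (9). Finally,
$$\langle A'\nu,x-\hat x\rangle\ge\sum_i\nu_i(g_i+2\delta)=T+2\delta\|\nu\|_1-\langle\nu,g^-\rangle.$$
The indices with $g_i\ge-\delta$ contribute at most $\delta\|\nu\|_1$ to $\langle\nu,g^-\rangle$. By Lemma 2.4(3), the others contribute at most a constant times $s$. Enlarging $C$ proves (10). □

Following Brézis and Haraux [5], a monotone map $F$ is called *rectangular* if
$$\inf_x\langle F(x)-F(y),x-z\rangle>-\infty\quad\text{for all }y,z.$$
The gradient of a convex function $f$ is rectangular, since the expression is at least $f(y)-f(z)-\langle\nabla f(y),y-z\rangle$. Strongly monotone and cocoercive maps are rectangular as well.

**Theorem 3.3** *If the constraints are affine, $F$ is monotone and rectangular, and (VIP) has a solution, then the penalty is eventually exact.*

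*Proof* Let $(\bar x,\bar\lambda)$ be a KKT pair, and suppose that there is an escaping sequence. Rectangularity with $y=\bar x$ gives, for each $z$, constants $C_z,\tilde C_z$ such that
$$c\langle A'\nu,x-z\rangle\le C_z+\langle\bar\lambda,g(x)-g(z)\rangle\le\tilde C_z(1+s).$$
Taking $z=\hat x$ and using (10), we see that $s$ and $\nu$ are bounded. Hence

$$\limsup\,\langle A'\nu,x-z\rangle\le0\quad\text{for every }z.\tag{11}$$

Pass to a subsequence on which $A'\nu\to w$. By (10), $\langle A'\nu,x-\hat x\rangle\ge-C^2/4$. With (11), this gives $\langle w,\hat x-z\rangle\le C^2/4$ for all $z$, so $w=0$.

It follows that $\lambda/c=N^{-1}AA'\nu\to0$. Since $\nu=\max\{0,g+\lambda/c\}$, eventually $\nu_i>0$ implies $g_i>-2\delta$. Then
$$\langle A'\nu,x-\hat x\rangle\ge\sum_i\nu_i(g_i+2\delta)\ge T\ge\sigma^2/\zeta^2,$$
contradicting (11). □

## 4 Exact penalties and dihedral angles

We now consider arbitrary monotone maps on possibly unbounded polyhedra. Up to and including Theorem 4.9, we add the following hypothesis.

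**Assumption 4.1** *The constraints are affine, and none can be removed without changing $\mathcal F$.*

For each $i$ there is then a feasible point at which only constraint $i$ is active: join $\hat x$ to a point that violates only that constraint. Every subsystem of constraints inherits Assumptions 2.1 and 4.1.

The facets of $\mathcal F$ are the sets $\mathcal F_i=\{x\in\mathcal F\mid g_i(x)=0\}$. By LICQ, the *ridges*, or faces of dimension $n-2$, are exactly the nonempty sets $\mathcal F_i\cap\mathcal F_j$ with $i\ne j$. The interior dihedral angle at such a ridge is $\pi$ minus the angle between $u_i$ and $u_j$. So the ridge is *obtuse* when $\langle u_i,u_j\rangle>0$.

We call distinct indices $i,j$ a *positive pair* if $\langle u_i,u_j\rangle>0$, whether or not their facets meet. For $d$ with $Ad\le0$, put $I(d)=\{i\mid\langle u_i,d\rangle=0\}$. The case $d=0$ of the next lemma is classical in the theory of acute-angled polyhedra; see Coxeter [7] and Andreev [2].

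**Lemma 4.2** *Let $Ad\le0$. Then $I(d)$ contains a positive pair if, and only if, $d$ belongs to the recession cone of an obtuse ridge.*

*Proof* Sufficiency is clear. Let $i,j\in I(d)$ be a positive pair. Take a feasible $z$ at which only $i$ is active, and take $\tilde z\in\mathcal F_j$. Let $y=z+tu_j$, with $t>0$ chosen so that $g_j(y)=0$. Then $g_i(y)>0$. Adding a large multiple of $d$ to all three points, we may assume that $g_l(y)<0$ for $l\notin I(d)$.

At the last feasible point of the segment from $\tilde z$ to $y$, constraint $j$ is active, and so is some constraint $l$ with $g_l(y)>0$. Thus $l\in I(d)\setminus\{j\}$ and $t\langle u_l,u_j\rangle=g_l(y)-g_l(z)>0$. The ridge $\mathcal F_j\cap\mathcal F_l$ has the required properties. □

**Proposition 4.3** *Let $F$ be monotone and let $(\bar x,\bar\lambda)$ be a KKT pair.*

1. *If no ridge is obtuse, then $W_c$ is exact for all $c>\zeta\|\bar\lambda\|_1/\sigma$.*
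2. *If no unbounded ridge is obtuse, then the penalty is eventually exact.*

*Proof* As in [9, Theorem 4.1], we compare a spurious zero $x$ with $\bar x$. Monotonicity gives
$$0\le\langle\bar\lambda-c\nu,g(x)-g(\bar x)\rangle\le\|\bar\lambda\|_1s-c\langle\nu,g(x)\rangle.$$
Since $\langle\nu,g\rangle=T-\langle\nu,a^-\rangle$, (9) yields

$$c\left(\frac\sigma\zeta-\frac{\langle\nu,a^-\rangle}{s}\right)\le\|\bar\lambda\|_1.\tag{12}$$

Let $I$ be an index set with no positive pair, and let $L$ be its complement. The off-diagonal entries of $N_{II}$ are nonpositive, so $\langle a_I^-,N_{II}a_I^+\rangle\le0$. As $Na\ge0$,
$$0\le\langle a_I^-,(Na)_I\rangle\le-\sigma^2\|a_I^-\|^2+\|A\|^2\|a_I^-\|\,\|a_L\|.$$
Consequently,

$$\sigma^2\|a_I^-\|\le\|A\|^2\|a_L\|.\tag{13}$$

In item 1, Lemma 4.2 with $d=0$ allows $L=\emptyset$. Then $a^-=0$, and (12) proves the claim.

For item 2, suppose that there is an escaping sequence, and put $r=\|x\|$. Monotonicity gives
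$$\langle A'\nu,x-\hat x\rangle\le\|F(\hat x)\|\,\|x-\hat x\|/c=o(r).$$
By (10), $s=o(r)$ and $\|\nu\|=o(r)$. Pass to a subsequence on which $x/r\to d$. Then $d\ne0$ and $Ad\le0$. By Lemma 4.2, $I=I(d)$ contains no positive pair.

For $l\in L$ we have $g_l/r\to\langle u_l,d\rangle<0$. Hence (7) and (9) give $|\nu_l-a_l|=O(s/r^2)$, which tends to zero. If $\nu_l>0$, then $\nu_l-a_l\ge|g_l|$, which tends to infinity. So eventually $\nu_L=0$ and $\|a_L\|=O(s/r^2)$.

By (13), $\|a^-\|=O(s/r^2)$. Therefore $\langle\nu,a^-\rangle/s\to0$, and (12) contradicts $c\to\infty$. □

For the converse we look for a pole of $S$ on one of the hyperplanes $g_j=0$. The matrix $N$ couples all the constraints, so the behavior of $S$ near an obtuse ridge is not determined by its two facets alone. We therefore find the pole by a global argument.

**Lemma 4.4** *If there is a positive pair, then there are $x$ and $j$ with $g_j(x)=0$ and $p_j(x)>0$.*

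*Proof* Suppose not. Since $p\ge0$,

$$\langle u_l,v(x)\rangle=p_l(x)=0\quad\text{whenever }g_l(x)=0.\tag{14}$$

In particular, (5) is solvable at every point, with $\nu_l=0$ for the active indices. Fix a positive pair $i,j$.

*Step 1: every nonempty intersection of hyperplanes $g_l=0$ meets $\mathcal F$.* By LICQ, the normals of these hyperplanes are independent. Extend them, using other rows of $A$, to a basis of the row space. Let $x$ be a point at which all the constraints of this basis are active. The vector $v(x)$ lies in the row space, so (14) gives $A'a=v=0$.

Now $p=\zeta^2G^2a$. If $g_l\ne0$, then (3) gives $a_l=g_l^+$. If $g_l=0$, it gives $a_l\ge0$. Therefore
$$\|g^+(x)\|^2=\langle a,g(x)\rangle=\langle a,g(\hat x)\rangle\le0,$$
and $x$ is feasible.

*Step 2: $u_i\notin\mathbb Ru_j+\operatorname{cone}\{u_l\mid l\ne i,j\}$.* Otherwise, Carathéodory's theorem applied modulo $\mathbb Ru_j$ gives an identity
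$$g_i=\beta g_j+\sum_{l\in K}\beta_lg_l+\gamma.$$
Here $i,j\notin K$, all $\beta_l>0$, the normals indexed by $K\cup\{j\}$ are independent, and $\gamma$ is a constant. If $K=\emptyset$, then $\beta>0$ and one of the constraints $i,j$ is redundant. So we can pick $k\in K$.

The normals indexed by $(K\setminus\{k\})\cup\{i,j\}$ are also independent. Both index sets thus define nonempty intersections of hyperplanes. On the first one $g_i=\gamma$, and on the second one $g_k=-\gamma/\beta_k$. Step 1 forces $\gamma=0$. But then LICQ fails on the first intersection.

*Step 3.* By Step 2 and Farkas' lemma, there is $e$ with
$$\langle u_j,e\rangle=0,\qquad\langle u_i,e\rangle=1,\qquad\langle u_l,e\rangle\le0\quad(l\ne i).$$
Choose $\tilde e\perp u_j$ such that $\langle u_l,\tilde e\rangle\ne0$ for every $u_l$ not parallel to $u_j$. Let $z$ be a feasible point at which only $j$ is active, and consider $x=z+te+\sqrt t\,\tilde e$ as $t\to\infty$.

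We have $g_j=0$, $g_i/t\to1$, and $g_l^+=o(t)$ for $l\ne i$. By (9), $\|v\|=O(t)$. Whenever $g_l\ne0$, condition (3) says that
$$a_l=\max\Bigl\{g_l,\,-\frac{\langle u_l,v\rangle}{\zeta^2g_l^2}\Bigr\}.$$
If $u_l$ is not parallel to $u_j$, then $|g_l|\to\infty$, so $a_l=g_l^++o(t)$. If $u_l$ is parallel to $u_j$ and $l\ne j$, then $g_l=g_l(z)<0$ and $\langle u_l,v\rangle=0$ by (14), so $a_l=0$. Finally, $a_j\ge0$. It follows that
$$0=\langle u_j,v\rangle=\sum_la_l\langle u_j,u_l\rangle\ge t\langle u_i,u_j\rangle+o(t),$$
a contradiction. □

**Lemma 4.5** *If there is a positive pair, then there are an infeasible $x^0\in\Omega$ and interior points $z^1,z^2$ of $\mathcal F$ such that $w=S(x^0)$ satisfies*

$$\langle w,z^1-x^0\rangle>0>\langle w,z^2-x^0\rangle.\tag{15}$$

*Moreover, $x^0$ can be chosen so that the complementarity in (5) is strict, that is, $\nu+a-g>0$.*

*Proof* Take $x$ and $j$ from Lemma 4.4. By LICQ, no other $g_l$ vanishes identically on the hyperplane $g_j=0$. As $p$ is continuous, we may assume that only $j$ is active at $x$.

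For small $t>0$, the point $x_t=x-tu_j$ lies in $\Omega$. As $t\downarrow0$, the product $t^2\nu_j(x_t)$ has a positive limit, while the other components of $\nu(x_t)$ stay bounded. Hence, for fixed $z$,
$$\langle S(x_t),z-x_t\rangle=\nu_j(x_t)\bigl(g_j(z)+t\|u_j\|^2\bigr)+O(1).$$
This tends to $+\infty$ if $z\in\mathcal F_j$, and to $-\infty$ if $z=\hat x$. Fix a small $t$, put $z^2=\hat x$, and obtain $z^1$ by moving the point of $\mathcal F_j$ slightly towards $\hat x$. Then (15) holds for all $x^0$ in an open subset of $\Omega$. These points are infeasible, since $S(x^0)\ne0$.

For a partition $(J,K)$ of the indices, consider the rational map $\alpha^J=-N_{KK}^{-1}N_{KJ}g_J$. Along a ray whose direction is orthogonal to no $u_l$, we have $\alpha^J\to0$ and $|g_l|\to\infty$. So none of the rational functions $\alpha_l^J-g_l$, with $l\in K$, vanishes identically. Choose $x^0$ outside all their zero sets. If $J$ is the support of $\nu(x^0)$, then $a_J=g_J$ and $(Na)_K=0$. Hence $a_K=\alpha^J$, and $a_l>g_l$ for $l\in K$. □

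We also need a known existence criterion, see Crouzeix [8]. We include its short proof.

**Lemma 4.6** *Let $F$ be monotone. Suppose that for every $e\ne0$ with $Ae\le0$ there is $z\in\mathcal F$ with $\langle F(z),e\rangle>0$. Then the solution set of (VIP) is nonempty and compact.*

*Proof* For large $R$, the problem on $\mathcal F\cap\{\|x\|\le R\}$ has solutions. Each of them, $x^R$, satisfies $\langle F(z),z-x^R\rangle\ge0$ on that set. If $\|x^R\|=R$ could occur for arbitrarily large $R$, a limit point $e$ of $x^R/R$ would violate the hypothesis. So, for all large $R$, every $x^R$ has norm less than $R$ and hence solves (VIP). For the same reason, no solution of (VIP) has norm $R$. □

**Proposition 4.7** *Suppose that some unbounded ridge is obtuse. Then there is an affine monotone $F$ such that (VIP) has a nonempty compact solution set and $W_c$ has a spurious zero for every large $c$.*

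*Proof* Let $d$ be a unit recession direction of the ridge, let $I=I(d)$, and let $L$ be its complement. Apply Lemma 4.5 to the subsystem indexed by $I$, obtaining $x^0,w,z^1,z^2$. Then $w\ne0$ and $w\perp d$. Adding a large multiple of $d$ to $z^1$ and $z^2$ makes them feasible for the full system and preserves (15). Put
$$Y=\{d,w\}^\perp,\qquad x(y,\epsilon)=x^0+y+d/\epsilon\quad(y\in Y,\ \epsilon>0).$$

*Step 1: the field $S$ of the full system near the ray.* At $x(y,\epsilon)$, the vector $g_I$ does not depend on $\epsilon$, and $\epsilon g_l=\langle u_l,d\rangle+\epsilon g_l(x^0+y)$ for $l\in L$. Hence $\epsilon^2N_{LL}$ extends to a smooth nonsingular matrix near $(y,\epsilon)=(0,0)$. The Schur complement
$$\tilde N=N_{II}-\epsilon^2N_{IL}(\epsilon^2N_{LL})^{-1}N_{LI}$$
is therefore smooth there. At $\epsilon=0$ it equals $N_{II}$ and its $\epsilon$-derivative vanishes. If $L=\emptyset$, simply $\tilde N=N_{II}$.

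Let $J\subset I$ be the support of the vector $\nu$ of the subsystem at $x^0$. Define $a$ and $\nu$ by
$$a_J=g_J,\qquad(\tilde Na_I)_{I\setminus J}=0,\qquad a_L=-N_{LL}^{-1}N_{LI}a_I,$$
$$\nu_I=\zeta^{-2}G_{II}^{-2}\tilde Na_I,\qquad\nu_L=0.$$
These are smooth functions of $(y,\epsilon)$ near $(0,0)$, and at $(0,0)$ the pair $(a_I,\nu_I)$ solves (5) for the subsystem. The strict inequalities $\nu_J>0$ and $a_{I\setminus J}>g_{I\setminus J}$ persist nearby. Also $a_L>g_L$ for small $\epsilon>0$, because $g_L\to-\infty$. Thus $(a,\nu)$ solves (5) for the full system.

We conclude that, for small $y$ and $\epsilon>0$, the point $x(y,\epsilon)$ lies in $\Omega\setminus\mathcal F$ and $S(x(y,\epsilon))=A_I'\nu_I\in d^\perp$. Splitting $d^\perp=\mathbb Rw\oplus Y$, we can write

$$S(x(y,\epsilon))=\theta(y,\epsilon)\bigl(w+\Phi(y,\epsilon)\bigr).\tag{16}$$

Here $\theta$ is scalar, $\Phi$ takes values in $Y$, and both are smooth near $(0,0)$. At that point $\theta=1$, $\Phi=0$, and $\partial_\epsilon\Phi=0$.

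*Step 2: a fixed point.* Put $D=\partial_y\Phi(0,0)$ and $E(y,\epsilon)=\Phi(y,\epsilon)-Dy$. The map $E$ and its first derivatives vanish at $(0,0)$. So there is $C_1>0$ such that, for small $\epsilon>0$ and $\|y\|\le\epsilon$,
$$\|E\|\le C_1\epsilon^2,\qquad\|\partial_yE\|\le C_1\epsilon.$$

Choose orthonormal bases of the domain and the target in which $D=\operatorname{diag}(D_1,0)$, with $D_1$ nonsingular; either block may be absent. The operators on $Y$ whose lower right block in these bases is nonsingular are dense. Take such an operator $B_0$ close to the identity, so that $B_0+B_0'\succ0$. Block inversion gives $\Gamma>0$ with $\|(D+\epsilon B_0)^{-1}\|\le\Gamma/\epsilon$ for small $\epsilon>0$. Then $B=2C_1\Gamma B_0$ satisfies, for small $\epsilon>0$,
$$\|(D+\epsilon B)^{-1}\|\le\frac1{2C_1\epsilon}.$$

It follows that $y\mapsto-(D+\epsilon B)^{-1}E(y,\epsilon)$ maps the ball $\|y\|\le\epsilon$ into itself and has Lipschitz constant at most $1/2$ there. Its fixed point $y_\epsilon$ depends continuously on $\epsilon$ and satisfies

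$$\Phi(y_\epsilon,\epsilon)=-\epsilon By_\epsilon.\tag{17}$$

*Step 3: the map.* Let $\Pi$ be the orthogonal projector onto $Y$, and define
$$F(x)=M(x-x^0),\qquad M=dw'-wd'+ww'+B\Pi.$$
Then $\langle Me,e\rangle\ge0$ for all $e$, with equality only for $e\in\mathbb Rd$. By (16) and (17),
$$F(x(y_\epsilon,\epsilon))=By_\epsilon-\frac w\epsilon=-c(\epsilon)\,S(x(y_\epsilon,\epsilon)),\qquad c(\epsilon)=\frac1{\epsilon\,\theta(y_\epsilon,\epsilon)}.$$
By (6), $x(y_\epsilon,\epsilon)$ is a spurious zero of $W_{c(\epsilon)}$. The function $c(\epsilon)$ is continuous and tends to infinity as $\epsilon\downarrow0$, so it takes every large value.

It remains to check the hypothesis of Lemma 4.6. If $e\notin\mathbb Rd$, take $z=\hat x+te$ with $t$ large. If $e\in\mathbb Rd$, take $z^1$ or $z^2$, using (15) and $\langle F(z),d\rangle=\langle w,z-x^0\rangle$. □

Propositions 4.3 and 4.7 together give our main result.

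**Theorem 4.8** *Under Assumptions 2.1 and 4.1, the following statements are equivalent:*

1. *The penalty is eventually exact for every continuous monotone $F$ for which (VIP) has a solution.*
2. *The penalty is eventually exact for every affine monotone $F$ for which (VIP) has a nonempty compact solution set.*
3. *Every unbounded ridge of $\mathcal F$ has dihedral angle at most $\pi/2$.*

Bounded obtuse ridges do not prevent eventual exactness. They do prevent the threshold from being estimated in terms of the multipliers.

**Theorem 4.9** *Let Assumptions 2.1 and 4.1 hold. If no ridge is obtuse, then $W_c$ is exact whenever $F$ is monotone, $(\bar x,\bar\lambda)$ is a KKT pair, and $c>\zeta\|\bar\lambda\|_1/\sigma$. If some ridge is obtuse, then for every $c>0$ there is a strongly convex quadratic $f$, minimized in the interior of $\mathcal F$, such that $W_c$ is not exact for $F=\nabla f$, although $\bar\lambda=0$.*

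*Proof* The first statement is Proposition 4.3(1). For the second, use Lemma 4.5 and put $h=x^0-z^1$ and $q=-cw$. By (15), $\langle q,h\rangle>0$. The BFGS matrix
$$Q=\mathrm{Id}-\frac{hh'}{\|h\|^2}+\frac{qq'}{\langle q,h\rangle}$$
is thus symmetric positive definite, and $Qh=q$. For $F(x)=Q(x-z^1)$, (6) shows that $x^0$ is a spurious zero. □

We can also fix the matrix and vary the polyhedron. A positive semidefinite matrix $M$, not necessarily symmetric, is *psd-plus* if $\langle Md,d\rangle=0$ implies $Md=0$.

**Theorem 4.10** *Let $n\ge3$ and let $M$ be positive semidefinite. The following statements are equivalent:*

1. *For all affine constraints satisfying Assumption 2.1, and all $q$ such that (VIP) with $F(x)=Mx+q$ has a solution, the penalty is eventually exact.*
2. *$M$ is psd-plus.*

*Proof* Psd-plus matrices are known to be rectangular [3, 4]. Indeed, $\ker(M+M')\subset\ker M$ gives $\langle Mh,h\rangle\ge\eta\|Mh\|^2$ for some $\eta>0$, so $F$ is cocoercive. Theorem 3.3 then applies.

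Conversely, suppose that $\langle Md,d\rangle=0$ and $w=-Md\ne0$. Then $w\perp d$, and $M'd=w$ because $(M+M')d=0$. The space $d^\perp$ has dimension at least two, so it contains a full-dimensional simplex with an obtuse ridge. Its facet inequalities satisfy Assumptions 2.1 and 4.1. Apply Lemma 4.5, and rotate the configuration within $d^\perp$ so that $S(x^0)=\alpha w$ with $\alpha>0$.

Regard these inequalities as constraints in $\mathbb R^n$, and put $F(x)=M(x-x^0)$. The recession cone is $\mathbb Rd$ and $\langle F(z),d\rangle=\langle w,z-x^0\rangle$, so (15) and Lemma 4.6 show that (VIP) is solvable. The field $S$ is invariant under translations along $d$, and $F(x^0+c\alpha d)=-cS(x^0)$. By (6), $W_c$ has a spurious zero for every $c>0$. □

## 5 Examples and the update of the penalty parameter

The condition of Theorem 4.8 is often easy to check.

- It holds for orthants and boxes. This recovers the monotone case of [9, Theorem 4.1] and proves its counterpart for boxes.
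- It always holds for $n\le2$, where there are no unbounded ridges.
- For a simplicial cone with $n\ge3$, it says that $\langle u_i,u_j\rangle\le0$ for all $i\ne j$. By a theorem of Isac and Németh [15], these are the simplicial cones whose metric projection preserves the order that they define.
- Adding a free variable makes every ridge unbounded. Thus the condition holds for a pentagon but fails for its product with a line. No linear change of variables repairs this, since every pentagonal cross-section has an obtuse angle.

### 5.1 An explicit problem

Take $\zeta=1/5$, the value used in the experiments of [9], and
$$g(x)=\begin{pmatrix}x_1\\x_1+x_2\end{pmatrix},\qquad F(x)=\begin{pmatrix}x_1+1-113x_3\\x_2-6-14x_3\\113x_1+14x_2+29\end{pmatrix}.$$
The feasible set is a wedge with dihedral angle $3\pi/4$. The symmetric part of the Jacobian of $F$ is $\operatorname{diag}(1,1,0)$, so $F$ is monotone. A KKT pair is
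$$\bar x=\Bigl(-\frac{29}{99},\frac{29}{99},\frac{635}{9801}\Bigr),\qquad\bar\lambda=\Bigl(0,\frac{64825}{9801}\Bigr).$$
The solution is unique: monotonicity fixes the first two coordinates, and the KKT equations then fix the third.

At the infeasible points $x(\tau)=(-1,6,\tau)$ we find
$$g=(-1,5),\qquad F=-\tau(113,14,0),\qquad N=\begin{pmatrix}26/25&1\\1&3\end{pmatrix},\qquad\lambda=\tau(100,9).$$
For $0<c<100\tau$, the vector $\lambda+cg$ is positive, and

$$W_c(x(\tau))=(c-\tau)(4,5,0).\tag{18}$$

Hence $(-1,6,c)$ is a spurious zero of $W_c$ for every $c>0$.

These zeros also affect the automatic update of $c$. The EPDU method of [9], with the parameters used there, starts from $c=5$ and doubles $c$ as long as
$$t(x,c)=-\|W_c(x)\|^2+\|\max\{g(x),-\lambda(x)/c\}\|^2/c^2$$
is positive. It then takes one step towards a zero of $W_c$. For $\tau\ge5$,
$$t(x(\tau),\tau)=\frac{26}{\tau^2}>0,\qquad t(x(\tau),2\tau)=-41\tau^2+\frac{13}{2\tau^2}<0.$$
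So, at $x(\tau)$ with $c=\tau$, the parameter is doubled exactly once. The map $W_{2\tau}$ is smooth near $x(\tau)$, and (18) shows that $(0,0,\tau)$ solves its Newton equation there. Taking these full Newton steps from $x(5)$ produces
$$x^k=(-1,6,5\cdot2^k).$$
The parameter tends to infinity while the constraint violation stays constant. Thus the boundedness of the iterates assumed in [9, Theorem 3.9] does not follow from monotonicity and uniqueness of the solution. The experiments in [9] concern the orthant and are not affected.

We have not characterized unbounded feasible sets with nonlinear constraints, or polyhedra with redundant inequalities. Our results also concern only the multiplier estimate (1).
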